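# Sharp Convergence Rates and Dimension-Free Basins of Nuclear Norm Minimization IRLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kümmerle, Masak and Stöger proved that harmonic-mean iteratively reweighted least squares (`MatrixIRLS`) has a dimension-free local linear rate on a neighborhood that shrinks with the dimension. They asked whether this neighborhood can be made dimension-free. We answer the question for the unmodified algorithm and determine its rate on Gaussian measurements. For a $d\times d$ matrix of rank $r=o(d)$ and $m\sim\alpha rd$ Gaussian measurements, `MatrixIRLS` converges from every initialization whenever $\alpha>6$, which is the recovery threshold of nuclear norm minimization itself. On a dimension-free basin, its worst-case linear rate is $2/\sqrt{\alpha-2}$ in the large-dimension limit, for every condition number. We also prove a dimension-free basin for Gaussian rank-one measurements. Under the null space property alone the answer is negative: no basin radius of larger order than $d^{-1/2}$ is possible.

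## 1 Introduction

Many large-scale estimation methods act on a matrix through its spectrum. The basic example is the recovery of a rank-$r$ matrix $X_\star\in\mathbb R^{d\times d}$ from measurements $y=\mathcal A(X_\star)\in\mathbb R^m$ by solving

$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=y.\tag{1}$$

For Gaussian $\mathcal A$ and $r\ll d$, this estimator has a sharp phase transition at $m=6rd$. Iteratively reweighted least squares (IRLS) approaches (1) through a sequence of linear systems, and its theory is much less precise.

The strongest results are due to Kümmerle, Masak and Stöger (2026), henceforth KMS. They show that harmonic-mean weights majorize the smoothed nuclear norm. Under a null space property (NSP) with constant below $3/5$, they derive a global linear rate and a dimension-free local rate. For fixed rank and $m\asymp rd$, the local rate needs an error of order $\sigma_r(X_\star)/\sqrt d$. Its certified factor is about $0.996$ when the NSP constant is $1/10$.

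The experiments of KMS suggest more. Recovery tracks the threshold of (1), the observed factors lie far below $0.996$, and the fast regime begins well outside the certified basin. Their conclusion poses the existence of a dimension-free basin as an open problem. We prove the following results for their algorithm.

- **Recovery Down to the Phase Transition.** For Gaussian measurements with $m/(rd)\to\alpha>6$, `MatrixIRLS` converges linearly from every initialization (Theorem 1).
- **The Sharp Rate on a Dimension-Free Basin.** Once the error is below $c\sqrt r\,\sigma_r(X_\star)$, it decays at every rate above $\tau=2/\sqrt{\alpha-2}$. No such guarantee holds for a rate below $\tau$ (Theorem 2).
- **Rank-One Measurements.** A dimension-free basin also exists in the measurement model of the KMS experiments (Theorem 3).
- **No Dimension-Free Basin in the Worst Case.** Under the NSP alone, the exponent in the radius $d^{-1/2}$ cannot be improved (Theorem 4).

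| Result | Assumption | Basin radius $/\,\sigma_r(X_\star)$ | Local rate |
|---|---|---|---|
| KMS, Theorem 5 | NSP, $\eta_r<3/5$ | $1/(9\max(\eta_1\sqrt d,2))$ | $1-c_{\eta_r}$ |
| Theorem 2 | Gaussian, $\alpha>6$ | $c\sqrt r$ | $2/\sqrt{\alpha-2}$, sharp |
| Theorem 3 | rank-one, $m\ge Crd$ | $c$ | $1-c\min\{1,\frac{m}{d\log d}\}$ |
| Theorem 4 | NSP, $\eta_r=1/10$ | $\gg d^{-1/2}$ | no dimension-free rate |

**Outline.** Section 2 reviews related work and Section 3 describes the algorithm. Section 4 states the theorems. Appendix A proves them, and Appendix B supplies standard auxiliary facts.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|v|$ is the Euclidean norm. We write $X_r=U\Sigma V^\top$ for a best rank-$r$ approximation of $X$ and put $\beta(X)=\|X-X_r\|_*$. The tangent space at $X_r$ is $T$. The projection onto $T^\perp$ is $P_\perp Z=(I-UU^\top)Z(I-VV^\top)$, and $P_T=\mathrm{Id}-P_\perp$. The same objects for $X_\star$ are $U_\star,V_\star,T_\star,P_\star^\perp,P_{T_\star}$. We abbreviate $\sigma=\sigma_r(X_\star)$. Finally, $\Pi$ is the orthogonal projection onto $\mathcal R=\operatorname{range}\mathcal A^*$.

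## 2 Related Work

**Low-Rank Matrix Recovery.** The threshold $6rd$ is the small-rank limit of the phase transition studied by Chandrasekaran et al. (2012) and Amelunxen et al. (2014). Candès and Recht (2013) reach it with the least-squares dual certificate of Fuchs (2004). The spectral norm of that certificate on $T_\star^\perp$ tends to $\tau$. Our contribution is to identify this number as the convergence rate of `MatrixIRLS`.

**Low-Rank IRLS.** Fornasier et al. (2011) and Mohan and Fazel (2012) introduced one-sided weights, and Kümmerle and Sigl (2018) introduced the harmonic mean. The local results for nonconvex variants by Kümmerle and Mayrink Verdun (2021) and Kümmerle and Maly (2023) also have basins that shrink with the dimension. We use the majorization theorem of KMS throughout.

**IRLS for Sparse Recovery.** Daubechies et al. (2010) bound the local rate by NSP constants, and Kümmerle et al. (2021) prove a global rate. Straszak and Vishnoi (2016) show that a vanishing coordinate can trap unsmoothed IRLS. Theorem 4 uses a related effect, produced here by the curvature of the rank-$r$ manifold.

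**Proof Techniques.** The bilinear remainder in Lemma 2 is familiar from factorized methods (Ge et al., 2017). Our use of the flatness of $\mathcal R$ is related to the quotient property of Wojtaszczyk (2010). Theorem 1 relies on the convex Gaussian min-max theorem (Thrampoulidis et al., 2015).

## 3 The MatrixIRLS Algorithm and Its Dual Description

### 3.1 The Algorithm and Basic Properties

Let $J_\varepsilon(X)=\sum_ij_\varepsilon(\sigma_i(X))$, where $j_\varepsilon(s)=s$ for $s>\varepsilon$ and $j_\varepsilon(s)=s^2/(2\varepsilon)+\varepsilon/2$ otherwise. The harmonic-mean weight operator $W=W_{X,\varepsilon}$ is defined by

$$W^{-1}(Z)=\tfrac12(LZ+ZR),\qquad L=\max\big((XX^\top)^{1/2},\varepsilon\big),\quad R=\max\big((X^\top X)^{1/2},\varepsilon\big),$$

where the maximum acts on eigenvalues. We write $\|Z\|_W^2=\langle Z,W(Z)\rangle$.

**Algorithm 1 (`MatrixIRLS`).** Choose a positive definite operator $W^{(0)}$ and set $\varepsilon_{-1}=\infty$. For $k=0,1,\dots$:

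1. Set $X^{(k)}=\arg\min\{\langle Z,W^{(k)}(Z)\rangle:\mathcal A(Z)=y\}$.
2. Set $\varepsilon_k=\min(\varepsilon_{k-1},\beta(X^{(k)})/d)$, and stop if $\varepsilon_k=0$.
3. Set $W^{(k+1)}=W_{X^{(k)},\varepsilon_k}$.

If $y\ne0$, every feasible matrix occurs as $X^{(0)}$: choose an inner product that makes it orthogonal to $\ker\mathcal A$.

Put $g_k=J_{\varepsilon_k}(X^{(k)})-\|X_\star\|_*$. When discussing one step we drop the index, mark the next iterate by $+$, and write

$$\Delta=X-X_\star,\qquad N=X-X_r,\qquad e=d\varepsilon,\qquad b=\sum_{i>r}(\sigma_i(X)-\varepsilon)_+,$$
$$\nabla=\nabla J_\varepsilon(X),\qquad Y=W(X^+),\qquad D=\|X^+-X\|_W^2.$$

Note that $\|\nabla\|\le1$. Proposition 1 and Theorem 1 of KMS state that $\nabla=W(X)$ and

$$J_\varepsilon(Z)\le J_\varepsilon(X)+\tfrac12\|Z\|_W^2-\tfrac12\|X\|_W^2\qquad\text{for all }Z.\tag{2}$$

**Lemma 1 (Dual Description).** *We have $Y\in\mathcal R$, $g^+\le g-D/2$, and $\varepsilon\|Y-\nabla\|_F^2\le\|Y-\nabla\|_{W^{-1}}^2=D$.*

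*Proof.* The first claim is the optimality condition for $X^+$. It gives $\|X\|_W^2=\|X^+\|_W^2+D$, so the second follows from (2) and the monotonicity of $J_\varepsilon$ in $\varepsilon$. The third follows from $W^{-1}\succeq\varepsilon\,\mathrm{Id}$. ∎

### 3.2 The Curvature Term

**Lemma 2 (Tangent Space Perturbation).** *If $\|\Delta\|_F\le\sigma/4$, there is a matrix $E$ with*

$$X_\star-E\in T,\qquad X_r-E\in T_\star,\qquad\|E\|_*\le3\|\Delta\|_F^2/\sigma.$$

*Moreover, $\|UV^\top-U_\star V_\star^\top\|_F\le4\|\Delta\|_F/\sigma$, and $\|(P_T-P_{T_\star})Z\|_F\le6\|Z\|\,\|\Delta\|_F/\sigma$ for all $Z$.*

The proof is in Appendix B.1. Harmonic-mean weights are $O(1/\sigma)$ on $T$, and $\|N\|_W^2\le\beta(X)$. Hence $E$ is the only part of the error whose weighted norm can be large. Bounding that norm leads to the radius $\sigma/\sqrt d$. We bound the pairing $\langle Y,E\rangle$ instead, using that $Y$ lies in $\mathcal R$.

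## 4 Convergence Rates and Basins of MatrixIRLS

Throughout, $X_\star$ is an arbitrary deterministic matrix of rank $r$. "With high probability" means with probability tending to one as $d\to\infty$.

### 4.1 Gaussian Measurements

In the *Gaussian setting*, $\mathcal A$ has independent $\mathcal N(0,1/m)$ entries, $r=o(d)$, and $m/(rd)\to\alpha\in(6,\infty)$. Constants $c,C>0$ depend only on $\alpha$. We put

$$\tau=\frac{2}{\sqrt{\alpha-2}}<1.$$

**Theorem 1 (Global Convergence Above the Phase Transition).** *In the Gaussian setting, with high probability, for every $W^{(0)}$ and every $k$,*

$$\|X^{(k)}-X_\star\|_*\le C\,(1-cr/d)^k\,\|X^{(0)}-X_\star\|_*.$$

**Theorem 2 (Sharp Rate on a Dimension-Free Basin).** *Assume the Gaussian setting.*

1. *For each $\rho\in(\tau,1)$ there is $c_\rho>0$, depending only on $\alpha$ and $\rho$, such that the following holds with high probability for every $W^{(0)}$. If $0<\|X^{(k_0)}-X_\star\|_*\le c_\rho\sqrt r\,\sigma$, then for all $k\ge k_0$,*
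$$c\,(0.4\tau)^{k-k_0}\le\frac{\|X^{(k)}-X_\star\|_*}{\|X^{(k_0)}-X_\star\|_*}\le C\rho^{k-k_0}.$$
2. *Fix $\rho\in(0,\tau)$ and $k_1\in\mathbb N$. With high probability there are initial points $X^{(0)}\neq X_\star$, arbitrarily close to $X_\star$, such that $\|X^{(k)}-X_\star\|_*\ge c\rho^k\|X^{(0)}-X_\star\|_*$ for all $k\le k_1$.*

Thus $\tau$ is the infimum of the rates that hold locally with a dimension-free prefactor. It tends to one as $\alpha$ approaches the threshold of (1).

**Remark 1.** A basin is necessary. Let $r=1$ and $W^{(0)}=\mathrm{Id}$, so that $X^{(0)}=\Pi X_\star$ has error at most $C\sigma$. Lemma 3 and (4) below give $\|X^{(0)}\|\le C\sigma/d$ and $\|X^+\|\le\|Y\|\,\|X\|\le C\|X\|$. The error therefore stays above $\sigma/2$ for $c\log d$ iterations.

### 4.2 Rank-One Measurements

Now let $\mathcal A(X)_i=a_i^\top Xa_i'$ with independent $a_i,a_i'\sim\mathcal N(0,I/d)$. Here $\mathcal R$ contains rank-one matrices, so the Gaussian argument does not apply.

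**Theorem 3 (Dimension-Free Basin for Rank-One Measurements).** *There are absolute constants $c,C>0$ such that, if $Crd\le m\le d^2/\log^3d$, the following holds with high probability for every $W^{(0)}$. If $\|X^{(k_0)}-X_\star\|_*\le c\sigma$, then for all $k\ge k_0$,*

$$\tfrac9{11}\|X^{(k)}-X_\star\|_*\le g_k\le\Big(1-c\min\Big\{1,\frac{m}{d\log d}\Big\}\Big)^{k-k_0}g_{k_0}.$$

### 4.3 Impossibility of a Dimension-Free Basin Under the NSP

The NSP of order $r$ with constant $\eta_r$ requires $\sum_{i\le r}\sigma_i(Z)\le\eta_r\beta(Z)$ for all $Z\in\ker\mathcal A$.

**Theorem 4 (No Larger Basin in the Worst Case).** *Let $n\ge1$ and $d\ge2\cdot10^8n^3$. There are a matrix $X_\star$ of rank $r=n$, an operator $\mathcal A$ satisfying the NSP with $\eta_r=1/10$, and an initialization such that*

$$0<\|X^{(0)}-X_\star\|_*\le\frac{3400\,n^{5/2}}{\sqrt d}\,\sigma,\qquad\|X^{(n)}-X_\star\|_*\ge\tfrac12\|X^{(0)}-X_\star\|_*.$$

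If $\varphi(d)\sqrt d\to\infty$, we may let $n\to\infty$ slowly and still start within distance $\varphi(d)\sigma$. Hence no bound $C(1-c)^k$ with constants depending only on $\eta_r$ holds on such a basin.

## 5 Conclusion

`MatrixIRLS` has a dimension-free basin for Gaussian and rank-one measurements, but the NSP does not imply one. For Gaussian measurements it recovers down to the threshold of (1), and its worst-case local rate is the norm of the least-squares dual certificate.

Several questions remain. Our global rate still involves $d/r$, whereas Remark 1 only forces $\log d$ initial iterations. We have not determined the sharp rate for rank-one measurements, and we do not treat rectangular matrices, noise or matrix completion.

## Appendix A Proofs of Main Results

### A.1 Preliminaries for the Gaussian Setting

Let $q$ have the quarter-circle density $\frac4\pi\sqrt{1-x^2}$ on $[0,1]$. Then $\bar q:=\mathbb Eq=4/(3\pi)\in(0.424,0.425)$ and $\mathbb Eq^2=1/4$. The next lemma is proved in Appendix B.2.

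**Lemma 3.** *With high probability the following hold, with $o(1)$ terms uniform in $Z$.*

- **(G1)** *$\|\frac m{d^2}\mathcal A\mathcal A^*-I\|=o(1)$, and $\|Z\|\le C\sqrt{r/d}\,\|Z\|_F$ for all $Z\in\mathcal R$.*
- **(G2)** *For $Z\in\mathcal R$ and $t=2\|Z\|_F/\sqrt d$, the empirical law of the singular values of $Z$ is within Wasserstein-1 distance $o(1)\,t$ of the law of $tq$.*
- **(G3)** *There is $Q\in T_\star$ with $\|Q\|_F\le C\sqrt r$ such that $Y_0=\mathcal A^*\mathcal AQ$ satisfies $P_{T_\star}Y_0=U_\star V_\star^\top$. Both $\|P_\star^\perp Y_0\|$ and $2\|Y_0\|_F/\sqrt d$ equal $\tau+o(1)$.*
- **(G4)** *$\sqrt r\|Z\|_F+\|Z\|_*\le C\beta(P_\star^\perp Z)$ for all $Z\in\ker\mathcal A$.*

We work on this event. For feasible $X$ we have $\langle Y_0,\Delta\rangle=0$, so

$$\|X\|_*-\|X_\star\|_*\ge\langle U_\star V_\star^\top,\Delta\rangle+\|P_\star^\perp\Delta\|_*\ge c\|P_\star^\perp\Delta\|_*\ge c'\big(\sqrt r\|\Delta\|_F+\|\Delta\|_*\big).\tag{3}$$

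Also $\|\Delta\|_*\le C\beta(X)$ by (G4), since $P_\star^\perp\Delta=P_\star^\perp X$.

For each $k$ there is $j\le k$ with $e_k=e_j=\beta(X^{(j)})$. Therefore $g_k\le g_j\le\|\Delta_j\|_*+e_j/2\le Ce_k$. Together with (3), Lemma 1 and (G1), this shows that every step satisfies

$$e\le\beta(X)\le\|\Delta\|_*\le Cg\le C'e,\qquad\|\Delta\|_F\le\frac{Ce}{\sqrt r},\qquad\|Y\|_F\le C\sqrt d,\qquad\|Y\|\le C\sqrt r.\tag{4}$$

### A.2 Proof of Theorem 1 (Global Convergence)

Minimizing $J_\varepsilon$ is essentially a matrix Lasso problem. We first show that its near-minimizers are close to rank $r$. For $\theta\in[0,1)$ and $\mu>0$ define

$$F_\theta(Z)=\|Z\|_*-\theta\beta(Z),\qquad f_\theta^\mu(H)=\frac{F_\theta(X_\star+\mu H)-F_\theta(X_\star)}\mu,$$
$$\Phi_\theta^\mu=\min_{\|H\|_F\le K\sqrt r}\ f_\theta^\mu(H)+\tfrac12|\mathcal AH|^2.$$

The function $F_\theta$ is a convex combination of the nuclear norm and a Ky Fan norm. Hence $f_\theta^\mu$ is convex in $H$ and nondecreasing in $\mu$, and $f_\theta^\mu(H)\ge\langle U_\star V_\star^\top,H\rangle$.

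**Lemma 4.** *Let $\zeta=(1-\tau)/3$, let $K\ge2$ be a sufficiently large constant, and fix $\xi>0$. With high probability, $\Phi_\zeta^\mu\ge\Phi_0^\mu-3\xi r$ for all $\mu>0$.*

*Proof. Step 1: Gaussian comparison.* Let $\chi(x)=\max_{0\le s\le K\sqrt r}(sx-s^2/2)$. Replacing $\frac12|\mathcal AH|^2$ by $\chi(|\mathcal AH|)$ does not change $\Phi_\theta^\mu$. Indeed, at a minimizer $\chi\le Kr\le K^2r/2$, which is in the quadratic range of $\chi$.

Let $G$ have independent $\mathcal N(0,1/m)$ entries, and let $\gamma$ be the norm of an independent $\mathcal N(0,I_m/m)$ vector. Put

$$p(H)=\gamma\|H\|_F-\langle G,H\rangle,\qquad\phi_\theta^\mu=\min_{\|H\|_F\le K\sqrt r}f_\theta^\mu(H)+\chi(p(H)).$$

Write $\chi(|\mathcal AH|)=\max_{|v|\le K\sqrt r}\langle v,\mathcal AH\rangle-|v|^2/2$. This makes $\Phi_\theta^\mu$ a convex-concave problem on compact convex sets. The convex Gaussian min-max theorem (Thrampoulidis et al., 2015) states that for such a problem and every $x$,

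$$\mathbb P(\Phi_\theta^\mu<x)\le2\,\mathbb P(\phi_\theta^\mu\le x),\qquad\mathbb P(\Phi_\theta^\mu>x)\le2\,\mathbb P(\phi_\theta^\mu\ge x).\tag{5}$$

*Step 2: With high probability, $\phi_\zeta^\mu=\phi_0^\mu$.* Put $s_1=(1+\zeta)\sqrt{r\alpha/(\alpha-2)}$. With high probability,

$$s_1\|G\|=(1+\zeta)\tau+o(1)\le1-\zeta,$$
$$\|U_\star V_\star^\top-s_1P_{T_\star}G\|_F^2=r+2s_1^2/\alpha+o(r)\le\gamma^2s_1^2-cr.$$

Since $f_0^\mu(H)\ge\langle U_\star V_\star^\top,H\rangle+\|P_\star^\perp H\|_*$, these bounds give

$$f_0^\mu(H)+s_1p(H)\ge c\sqrt r\,\|H\|_F.\tag{6}$$

Thus $f_0^\mu+\frac12p_+^2$ is coercive and has an unconstrained minimizer $H_0$. Set $s_0=p(H_0)_+$. By convexity, $H_0$ also minimizes $f_0^\mu+s_0p$. Comparing with $H=0$ and using (6),

$$0\ge f_0^\mu(H_0)+s_0^2\ge c\sqrt r\|H_0\|_F-s_1s_0+s_0^2.$$

Hence $s_0\le s_1$ and $\|H_0\|_F\le K\sqrt r$. It follows that $\phi_0^\mu=\inf_H(f_0^\mu+s_0p)-s_0^2/2$, while $\phi_\zeta^\mu\ge\inf_H(f_\zeta^\mu+s_0p)-s_0^2/2$.

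It remains to show that these two infima agree. This is clear if $s_0=0$. Otherwise write $\gamma\|H\|_F=\inf_{h>0}\big(\|H\|_F^2/(2h)+h\gamma^2/2\big)$. For fixed $h$, up to terms independent of $\theta$, we must minimize

$$F_\theta(Z)+\frac{s_0}{2h}\|Z-X_\star/\mu-hG\|_F^2.$$

Let $w_i=1$ for $i\le r$ and $w_i=1-\theta$ for $i>r$. By Mirsky's inequality the minimum is at least

$$\sum_i\min_{z\ge0}\Big[w_iz+\frac{s_0}{2h}\big(z-\sigma_i(X_\star/\mu+hG)\big)^2\Big],$$

with equality for $\theta=0$. For $i>r$ the singular value is at most $h\|G\|\le(1-\zeta)h/s_0$, so $z=0$ is optimal for both $\theta=0$ and $\theta=\zeta$. The two sums coincide. Since $f_\zeta^\mu\le f_0^\mu$, the claim follows.

*Step 3: Uniformity in $\mu$.* The variable $\phi_0^\mu$ is a $2K^2r/\sqrt m$-Lipschitz function of standard Gaussians. By concentration, Step 2 and (5), for each deterministic $\mu$ both $\Phi_0^\mu$ and $\Phi_\zeta^\mu$ lie within $\xi r$ of $\mathbb E\phi_0^\mu$ with high probability.

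The function $\mu\mapsto\mathbb E\phi_0^\mu$ is continuous and nondecreasing, with values in $[-Kr,0]$. The convex functions $f_\theta^\mu$ converge uniformly on the ball as $\mu\to0$ and as $\mu\to\infty$. We can therefore choose at most $K/\xi+2$ grid points with two properties:

- $\mathbb E\phi_0^\mu$ changes by at most $\xi r$ between neighboring grid points.
- $f_0^\mu$ and $f_\zeta^\mu$ change by at most $\xi r$ on the ball beyond the extreme grid points.

A union bound over the grid and the monotonicity of $\Phi_\theta^\mu$ in $\mu$ finish the proof. ∎

*Proof of Theorem 1.* Put $\mu=\varepsilon d^2/m$, so that $\mu r\sim e/\alpha$. We use the Moreau representation

$$J_\varepsilon(X)=\frac e2+\min_Z\Big[\|Z\|_*+\frac{\|X-Z\|_F^2}{2\varepsilon}\Big].$$

Its minimizer is $Z=X-\varepsilon\nabla$, and this matrix has $\beta(Z)=b$. By (G1), $\mu^2\|\Pi H\|_F^2/\varepsilon=(1+o(1))\mu|\mathcal AH|^2$ for all $H$.

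Let $\hat X$ minimize $J_\varepsilon$ over the feasible set. If $H$ attains $\Phi_0^\mu$, the feasible point $X_\star+\mu(H-\Pi H)$ shows that

$$J_\varepsilon(\hat X)\le\|X_\star\|_*+e/2+\mu\Phi_0^\mu+o(e).$$

For the iterate $X$, take $H=(\Delta-\varepsilon\nabla)/\mu$. Then $\|H\|_F\le K\sqrt r$ by (4), and $\mu\Pi H=-\varepsilon\Pi\nabla$. Hence

$$J_\varepsilon(X)\ge\|X_\star\|_*+e/2+\mu\Phi_\zeta^\mu+\zeta b+\frac\varepsilon2\|\nabla-\Pi\nabla\|_F^2-o(e).$$

By (G2), $\|\Pi\nabla\|_*\le(2\bar q+o(1))d\le0.85d$. Therefore

$$e\le\beta(X)\le b+\varepsilon\|\nabla\|_*\le b+0.85e+\varepsilon\sqrt d\,\|\nabla-\Pi\nabla\|_F.$$

It follows that $\zeta b+\frac\varepsilon2\|\nabla-\Pi\nabla\|_F^2\ge ce$. Lemma 4 with small $\xi$ now gives $J_\varepsilon(X)-J_\varepsilon(\hat X)\ge ce$.

By (3) and (4), $\|X-\hat X\|_F\le Ce/\sqrt r$. Convexity, Lemma 1 and $W\preceq\varepsilon^{-1}\mathrm{Id}$ yield

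$$ce\le\langle\nabla-Y,X-\hat X\rangle\le\sqrt D\,\|X-\hat X\|_W\le C\sqrt{Ded/r}.$$

Thus $D\ge cgr/d$ and $g^+\le(1-cr/d)g$. The theorem follows from (4). ∎

### A.3 Proof of Theorem 2 (Sharp Local Rate)

Consider one step and put $\varrho=e/(\sqrt r\sigma)$. By scale invariance we may assume $e=1$. Below, $\omega$ denotes errors that tend to zero as $\varrho\to0$ and $d\to\infty$, uniformly over all iterates. We write $x\approx x'$ for $|x-x'|\le\omega$.

#### A.3.1 Reduction to the Normal Space

**Lemma 5.** *For $X'\in\{X,X^+\}$,*

$$\langle Y-Y_0,P_\perp X'\rangle\approx0,\qquad\langle Y_0,P_\perp X'\rangle\approx\langle Y_0,P_\star^\perp X'\rangle.\tag{7}$$

*Moreover, $\|P_TY\|_F+\|P_TY_0\|_F\le C\sqrt r$ and*

$$\|P_\perp Y_0\|\approx\tau,\qquad\tfrac1d\langle Y-Y_0,Y_0\rangle\approx0,\qquad\sum_i|\sigma_{r+i}(X^+)-\sigma_i(P_\perp X^+)|\approx0.\tag{8}$$

*Proof.* By (4), $\|\Delta\|_F$ and $\|\Delta^+\|_F$ are at most $C/\sqrt r=C\varrho\sigma$. Lemma 2 then gives $\|P_\perp X_\star\|_*\le\|E\|_*\le C\varrho/\sqrt r$ and $\|(P_T-P_{T_\star})Y_0\|_F\le C\varrho$. These imply the second claim in (7) and the first in (8).

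The operator $W$ commutes with $P_T$ and has norm at most $3/\sigma$ on $T$. Also $P_T\nabla=UV^\top$. Thus $\|P_TY-UV^\top\|_F\le C\varrho$. Lemma 2 and $\|Y\|\le C\sqrt r$ give

$$\|P_T(Y-Y_0)\|_F\le C\varrho,\qquad\|P_{T_\star}(Y-Y_0)\|_F\le C\varrho\sqrt r.$$

The bound on $\|P_TY\|_F+\|P_TY_0\|_F$ follows. Since $Y-Y_0\in\mathcal R$,

$$\langle Y-Y_0,P_\perp X'\rangle=\langle Y-Y_0,P_\perp X_\star\rangle-\langle P_T(Y-Y_0),X'-X_\star\rangle=O(\varrho).$$

By (G1) and (G3),

$$\langle Y-Y_0,Y_0\rangle=\frac{d^2}m\langle Y-Y_0,Q\rangle+o(d)=O(\varrho d)+o(d).$$

Finally, write $X^+$ in blocks $X_{ij}$ in the singular bases of $X$. Then $\sigma_r(X_{11})\ge\sigma/2$, and the other blocks have Frobenius norm $O(\varrho\sigma)$. Block elimination, with factors $I+O(\varrho)$, turns $X^+$ into $\operatorname{diag}(X_{11},X_{22}-X_{21}X_{11}^{-1}X_{12})$. This changes each singular value by a factor $1+O(\varrho)$. Since $\|X_{21}X_{11}^{-1}X_{12}\|_*\le C\varrho$ and $\|X_{22}\|_*\le C$, the last claim follows. ∎

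#### A.3.2 A Lyapunov Function

Identify $T^\perp$ with $\mathbb R^{(d-r)\times(d-r)}$. On this space $W^{-1}(Z)=Z/d+M(Z)$, where $M(Z)=\frac12(M_LZ+ZM_R)$ and $M_L,M_R\succeq0$ both have trace $b$. Write $\langle Z,Z'\rangle_M=\langle Z,M(Z')\rangle$. Then $\|Z\|_M^2\le b\|Z\|^2$, with equality for orthogonal $Z$.

Put $\hat\tau=\|P_\perp Y_0\|$ and

$$B_0=P_\perp Y_0/\hat\tau,\qquad B=P_\perp Y/\hat\tau,\qquad\hat N=P_\perp X^+/\hat\tau=B/d+M(B).$$

**Proposition 1 (One-Step Contraction).** *The function $\Lambda=\max\{b+\bar qe,\ b/(1-\bar q)\}$ satisfies $\Lambda^+\le(\tau+\omega)\Lambda$. Moreover, $e^+\ge(\bar q\tau-\omega)e$.*

*Proof.* Let $u=\frac4d\|B-B_0\|_F^2\le C$ and $t=\sqrt{1+u}$. By Lemma 5, the $T$-components of $Y$ and $Y_0$ have nuclear norm and squared Frobenius norm $O(r)=o(d)$. Hence (G2), (G3) and (8) imply, for $|s|\le1$:

$$\text{the singular value law of }B_0+s(B-B_0)\text{ is within }\omega\text{ of that of }\sqrt{1+s^2u}\;q.\tag{9}$$

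*Step 1: An energy identity.* By (8), $\frac1d\langle B-B_0,B\rangle\approx u/4$. By (7), $\langle B-B_0,\hat N\rangle\approx0$, so $\langle B-B_0,B\rangle_M\approx-u/4$. Expanding $\|B_0\|_M^2$ around $B$ gives

$$\|B\|_M^2\approx b-\lambda,\qquad\text{where}\quad\lambda:=\big(b-\|B_0\|_M^2\big)+\|B-B_0\|_M^2+\frac u2\ \ge\ \frac u2.$$

In particular, $\bar q(t-1)\le u/4\le\lambda/2$.

*Step 2: An upper bound on $\nu:=\|\hat N\|_*$.* We have

$$\|M(B)\|_*=\max_{\|Z\|\le1}\langle Z,B\rangle_M\le\tfrac12\big(b+\|B\|_M^2\big)\approx b-\lambda/2.\tag{10}$$

With (9), this gives $\nu\le\bar qt+b-\lambda/2+\omega\le\bar q+b+\omega\le\Lambda+\omega$.

*Step 3: Lower bounds on $\nu$.* The polar factor of $B$ has nonnegative inner product with $M(B)$. Testing $\hat N$ against it gives $\nu\ge\bar qt-\omega$.

Next let $S$ be an orthogonal polar factor of $B_0$. For $0<s\le1$, (9) gives

$$\frac sd\langle S,B-B_0\rangle\ge\frac1d\|B_0\|_*-\frac1d\|B_0-s(B-B_0)\|_*\ge-Cs^2-\omega.$$

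Taking $s=\sqrt\omega$ shows that $\frac1d\langle S,B\rangle\ge\bar q-\omega$, with a new $\omega$.

Since $(1-x)^2\le1-x^2$ on $[0,1]$, we have $\|S-B_0\|_M^2\le b-\|B_0\|_M^2$. Therefore $\|S-B\|_M^2\le2\lambda-u$, and

$$\langle S,B\rangle_M=\tfrac12\big(b+\|B\|_M^2-\|S-B\|_M^2\big)\ge b-\tfrac32\lambda+\tfrac u2-\omega.$$

Using $\nu\ge\langle S,\hat N\rangle$ and $t\le1+u/2$, we obtain

$$t-\nu\le1-\bar q-b+\tfrac32\lambda+\omega.\tag{11}$$

*Step 4: The new excess $b^+$.* Put $z=e^+/\hat\tau$. By (8), $z\approx\min(1/\hat\tau,\nu)$, so Step 3 proves the lower bound on $e^+$. The map $Z\mapsto\sum_i(\sigma_i(Z)-z/d)_+$ is 1-Lipschitz in the nuclear norm. Thus (8), (9) and (10) give

$$b^+/\hat\tau\le b-\lambda/2+\mathbb E(tq-z)_++\omega.$$

If $\nu\ge1$, the expectation is at most $\bar q(t-1)+\omega\le\lambda/2+\omega$.

If $\nu<1$, then $z\approx\nu\in[\bar qt-\omega,t]$. The convex function $\psi(x)=\mathbb E(q-x)_+$ satisfies $\psi(1)=0$ and

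$$\psi(\bar q)=\tfrac12\mathbb E|q-\bar q|\le\tfrac12\sqrt{\tfrac14-\bar q^2}<\frac{1-\bar q}4.$$

Hence $\psi(x)\le(1-x)/4$ on $[\bar q,1]$, and the expectation is at most $(t-\nu)/4+\omega$. By (11), this is at most $(1-\bar q-b)/4+3\lambda/8+\omega$.

In both cases,

$$b^+/\hat\tau\le b+\bar q\,(1-\bar q-b)_++\omega=(1-\bar q)\Lambda+\omega.$$

Step 2 gives $e^+/\hat\tau\le\Lambda+\omega$. Both terms defining $\Lambda^+$ are therefore at most $\hat\tau\Lambda+\omega$. Since $\hat\tau\approx\tau$ and $\Lambda\ge\bar q$, the claim follows. ∎

*Proof of Theorem 2, part 1.* The sequence $e_k$ is nonincreasing and $e_{k_0}\le\|\Delta_{k_0}\|_*$. Thus $\varrho\le c_\rho$ at every later step. Choose $c_\rho$ so that $\tau+\omega\le\rho$ and $\bar q\tau-\omega\ge0.4\tau$ for large $d$. By (4), the quantities $\Lambda_k$, $e_k$ and $\|\Delta_k\|_*$ are comparable. Iterating Proposition 1 proves both bounds. ∎

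#### A.3.3 Sharpness

*Proof of Theorem 2, part 2.* Let $h_\varepsilon(Z)=\sum_i(j_\varepsilon(\sigma_i(Z))-\varepsilon/2)$. For an iterate with $e=\beta(X)$ define the scale-invariant quantity

$$\Gamma=\frac{h_\varepsilon(N)-\langle Y_0,N\rangle/\tau}{e}+\frac18.$$

*Step 1: Small $\Gamma$ forces the rate $\tau$ and remains small.* Normalize $e=1$. Apply (2) on $T^\perp$, noting that $B=W(\hat N)$, and then use (7). This gives

$$h_\varepsilon(\hat N)-\langle B_0,\hat N\rangle+\tfrac18\le\Gamma-\tfrac12\|\hat N-N\|_W^2+\omega.\tag{12}$$

Since $\|B_0\|\le1$, Fenchel's inequality bounds the left side below by $\frac18-\frac1{2d}\|B_0\|_F^2\approx0$. On $T^\perp$ we have $\|Z\|_*^2\le(1+b)\|Z\|_W^2\le2\|Z\|_W^2$. Hence $|\nu-1|\le2\sqrt{|\Gamma|}+\omega$.

If $\Gamma$ is small, then $\beta(X^+)\approx\tau\nu<1$, so $e^+=\beta(X^+)$. By (7), applied at this step and the next, $\langle Y_0,N^+\rangle\approx\langle Y_0,P_\perp X^+\rangle$. Also $|\partial_\varepsilon h_\varepsilon|\le d/2$. Together with (8) and (12), these facts give

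$$|e^+/e-\tau|+|\Gamma^+|\le C\sqrt{|\Gamma|}+\omega.\tag{13}$$

*Step 2: An initial point with $\Gamma=o(1)$.* Put $B_\star=P_\star^\perp Y_0/\tau$ and $Z_1=\frac{d}{m\tau}(\Pi Q-Q)\in\ker\mathcal A$. By (G1), $\|P_\star^\perp Z_1-B_\star/d\|_*=o(1)$.

The vector $\mathcal AQ$ has the least norm among all $v$ with $P_{T_\star}\mathcal A^*v=U_\star V_\star^\top$. By (G1) and (G2), every such $v$ satisfies

$$\|P_\star^\perp\mathcal A^*v\|\ge\sigma_{r+1}(\mathcal A^*v)\ge\tau-o(1).$$

So the spectral distance from $B_\star$ to $\mathcal R\cap T_\star^\perp$ is at least $1-o(1)$. The orthogonal complement of this subspace in $T_\star^\perp$ is $P_\star^\perp\ker\mathcal A$. By duality there is $Z_2\in\ker\mathcal A$ with $\|P_\star^\perp Z_2\|_*=1$ and $\langle B_\star,Z_2\rangle\ge1-o(1)$.

Choose $x\in[0,2]$ such that $Z=Z_1+xZ_2$ satisfies $\|P_\star^\perp Z\|_*=1$. Since $h_\varepsilon$ is 1-Lipschitz in the nuclear norm,

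$$h_{1/d}(P_\star^\perp Z)-\langle B_\star,Z\rangle\le-\tfrac1{2d}\|B_\star\|_F^2+o(1)=-\tfrac18+o(1).$$

Start at $X^{(0)}=X_\star+sZ$. As $s\to0$ we have $N/s\to P_\star^\perp Z$. Hence $\Gamma_0\le o(1)$ and $\varrho=o(1)$ for all sufficiently small $s$, while (12) gives $\Gamma_0\ge-o(1)$. Applying (13) $k_1$ times yields $e_{k+1}/e_k=\tau+o(1)$ for $k<k_1$. The claim follows from (4). ∎

### A.4 Proof of Theorem 3 (Rank-One Measurements)

Constants are now absolute. Put $\ell=m/d$, and let $A,A'$ have columns $a_i,a_i'$. Appendix B.3 shows that the following hold with high probability.

- **(R1)** $\|Z\|_F\le C\|Z\|_*/\sqrt\ell$ for all $Z\in\ker\mathcal A$.
- **(R2)** Any $k$ columns of $A$ or $A'$ form a matrix of squared norm at most $C(1+\frac kd\log\frac{3m}k)$. If $k\le d/\ell$, its singular values lie in $[1/2,2]$.
- **(R3)** $|U_\star^\top a_i|^2+|V_\star^\top a_i'|^2\le C(r+\log d)/d$ for all $i$.
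- **(R4)** $\|\mathcal A^*v\|_F\ge|v|/2$ for all $v$.

By (R1), the NSP holds with $\eta_r=1/10$. Write $\delta=\|\Delta\|_*$. For this NSP constant, the estimates in Appendix A.3 of KMS give

$$\tfrac9{11}\delta\le g\le\tfrac85e\le\tfrac85\delta,\qquad\langle\nabla,\Delta\rangle\ge\tfrac12\delta.$$

In particular $\delta_k\le2\delta_{k_0}$ for $k\ge k_0$. It therefore suffices to bound $D$ from below when $\delta/\sigma$ is small.

Take $E$ from Lemma 2. By (R1), $\|E\|_*\le C\delta^2/(\ell\sigma)$. Since $P_\perp(\Delta+E)=N$, we have $\|\Delta+E\|_W^2\le\beta(X)+C\|\Delta\|_F^2/\sigma\le C\delta$. Hence

$$\tfrac12\delta\le\langle\nabla-Y,\Delta\rangle\le C\sqrt{D\delta}+\|E\|_*+\langle Y,E\rangle.\tag{14}$$

Write $Y=\mathcal A^*v$ and $Y_J=\sum_{i\in J}v_ia_ia_i'^\top$ for an index set $J$. Lemma 1 and (R4) give $|v|\le C\sqrt d$. Let $I$ index the $\lfloor d/\ell\rfloor$ entries of $v$ of largest modulus, and let $H=\{i:|v_i|>K\ell\}$ for a large constant $K$. Then $H\subset I$.

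*Step 1: Light entries.* Sort the entries outside $I$ into dyadic blocks of positions $(k,2k]$. The entries of such a block are at most $|v|/\sqrt k$ in modulus. By (R2),

$$\|Y_{I^c}\|\le C\sum_{k\text{ dyadic}}\Big(\sqrt{d/k}+\sqrt{k/d}\,\log\frac{3m}k\Big)\le C\sqrt\ell.$$

Also $\|Y_{I\setminus H}\|\le4K\ell$. Therefore $|\langle Y_{H^c},E\rangle|\le CK\delta^2/\sigma$.

*Step 2: Heavy entries.* The matrix $Y_H$ may have a large norm, but it lies in $\mathcal R$. Write $\Delta=N+E+Z$, where $Z=X_r-E-X_\star\in T_\star$ and $\|Z\|_F\le C\delta/\sqrt\ell$. Then

$$\langle Y_H,E\rangle=-\langle Y_H,N\rangle-\langle Y_H,Z\rangle.$$

We bound both terms using

$$Y_I=(Y-\nabla)+(\nabla-Y_{I^c}),\qquad\|\nabla-Y_{I^c}\|\le C\sqrt\ell.\tag{15}$$

The matrices $N_L=(NN^\top)^{1/2}\preceq L$ and $N_R=(N^\top N)^{1/2}\preceq R$ have trace at most $\delta$. By (R2), (15) and Lemma 1,

$$\begin{aligned}|\langle Y_H,N\rangle|&\le\frac1{2K\ell}\sum_{i\in I}v_i^2\big(a_i^\top N_La_i+a_i'^\top N_Ra_i'\big)\\&\le\frac2{K\ell}\big(\operatorname{tr}Y_I^\top N_LY_I+\operatorname{tr}Y_IN_RY_I^\top\big)\le\frac{C(D+\ell\delta)}{K\ell}\le\frac{C\delta}K.\end{aligned}$$

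By (R2), $\sigma_j(Y_I)$ is at least a quarter of the $j$-th largest $|v_i|$. So (15) gives

$$|v_H|\le4\|Y-\nabla\|_F+C\sqrt{\ell|H|}.$$

Since $\sqrt{|H|}\le|v_H|/(K\ell)$, the last term can be absorbed, and $|v_H|\le8\sqrt{D/\varepsilon}$. Now (R2) and (R3) yield

$$|\langle Y_H,Z\rangle|\le\big(\|U_\star^\top Y_H\|_F+\|Y_HV_\star\|_F\big)\|Z\|_F\le C\sqrt{\frac{r+\log d}\ell}\,\sqrt{D\delta}.$$

*Step 3: Conclusion.* Substituting these bounds into (14),

$$\tfrac12\delta\le C\Big(1+\sqrt{\frac{\log d}\ell}\Big)\sqrt{D\delta}+\frac{C\delta}K+\frac{CK\delta^2}\sigma.$$

Choose $K$ large, and then $\delta/\sigma$ small. We obtain $D\ge c\min\{1,\ell/\log d\}\,g$, and Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 4 (Counterexample)

We arrange that each iterate lands exactly where a new singular value crosses zero.

*Step 1: Construction.* Put $K=20000$ and $a=\sqrt{Kn^3/d}\le1/100$. For $s\in[\frac1{Kn},\frac1{2n}]^n$, set $t_0=1$ and $t_{j+1}=t_j-s_j$ for $0\le j<n$. All $t_j$ lie in $[1/2,1]$. Define

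$$X_\star=\bigoplus_{j<n}\begin{pmatrix}1&0\\0&0\end{pmatrix}\oplus0,\qquad Z=\bigoplus_{j<n}Z_j\oplus aI_{20n}\oplus0,\qquad Z_j=\begin{pmatrix}0&a\\a&a^2t_j\end{pmatrix}.$$

Choose $\mathcal A$ with kernel $\operatorname{span}Z$. We have $\|Z\|\le2a$ and $22na\le\|Z\|_*\le23na$, so the NSP holds with $\eta_n=1/10$. The feasible points are $X(t)=X_\star+tZ$. One IRLS step subtracts $\langle\nabla,Z\rangle/\|Z\|_W^2$ from $t$.

*Step 2: The step length at $t_j$.* Let $\varepsilon=\min_{i\le j}\beta(X(t_i))/d$. Then $10na\le d\varepsilon\le24na$. In particular $\varepsilon\le a/2$, so the block $aI_{20n}$ contributes $20na$ to $\langle\nabla,Z\rangle$. Hence

$$17na\le\langle\nabla,Z\rangle\le23na.$$

For $t\in[1/2,1]$, block $i$ of $X(t)$ has eigenvalues $\lambda_1\in[1,2]$ and $\lambda_2=a^2t(t_i-t)/\lambda_1$. A unit eigenvector $w$ for $\lambda_2$ satisfies

$$(1-\lambda_2)w_1=-taw_2,\qquad t\,w^\top Z_iw=\lambda_2-w_1^2.$$

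Thus $|w^\top Z_iw|\le3a^2$. At $t=t_i$ it equals $ta^2/(1+t^2a^2)\ge a^2/4$.

In the eigenbasis of $X(t_j)$, the contributions to $\|Z\|_W^2$ are as follows.

- The entry $w^\top Z_jw$ has weight $1/\varepsilon$. It contributes between $Kn^2a/384\ge52n^2a$ and $0.9Kn^2a$.
- For $i\ne j$ we have $|\lambda_2|\ge a^2/(4Kn)$. The entries $w^\top Z_iw$ contribute at most $36Kn^2a^2\le0.36Kn^2a$ in total.
- The remaining entries of the $2\times2$ blocks have weight at most $2$ and contribute at most $6na^2$.
- The block $aI_{20n}$ contributes at most $40na$.

So $52n^2a\le\|Z\|_W^2\le2Kn^2a$, and the step length lies in $[\frac1{Kn},\frac1{2n}]$.

*Step 3: A fixed point.* The vector of the $n$ step lengths depends continuously on $s$. By Step 2, this defines a map from the cube into itself, which has a fixed point by Brouwer's theorem. For that $s$, the algorithm started at $X(1)$ visits $X(t_1),\dots,X(t_n)$. Finally, $t_n\ge1/2$, $\sigma=1$, and $\|Z\|_*\le3400n^{5/2}/\sqrt d$. ∎

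## Appendix B Complementary Proofs

### B.1 Proof of Lemma 2

We have $\|N\|_F\le\|\Delta\|_F$ and $(I-UU^\top)X_\star=N-(I-UU^\top)\Delta$. Hence

$$\|(I-UU^\top)U_\star\|_F\le2\|\Delta\|_F/\sigma\le\tfrac12.$$

The same bound holds for $V$. Since $\|UU^\top-U_\star U_\star^\top\|_F=\sqrt2\|(I-UU^\top)U_\star\|_F$, the estimate for $P_T-P_{T_\star}$ follows.

Put $\tilde U=U_\star(U^\top U_\star)^{-1}$, so that $X_\star=\tilde UU^\top X_\star$, and let $E=(U-\tilde U)U^\top\Delta$. Then

$$X_\star-E=\tilde UU^\top X_r-UU^\top\Delta\in T,\qquad X_r-E=UU^\top X_\star+\tilde UU^\top\Delta\in T_\star.$$

Moreover, $\tilde U-U=(I-UU^\top)U_\star(U^\top U_\star)^{-1}$ has Frobenius norm at most $\frac4{\sqrt3}\|\Delta\|_F/\sigma$. This bounds $\|E\|_*$.

Finally, let $O=UV^\top$ and $O_\star=U_\star V_\star^\top$. Then

$$\tfrac\sigma2\|O-O_\star\|_F^2\le\langle O_\star-O,X_\star\rangle\le\langle O_\star-O,X_\star-X_r\rangle\le2\|O-O_\star\|_F\|\Delta\|_F.\qquad∎$$

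### B.2 Proof of Lemma 3

We use standard Gaussian estimates, which can be found in Vershynin (2018).

**(G1)** The singular values of $\sqrt m\mathcal A$ are $d\pm O(\sqrt m)$, and $m=o(d^2)$. Chevet's inequality and concentration give $\sup_{|v|=1}\|\mathcal A^*v\|\le C$.

**(G2)** Fix a unit vector $v$. Consider the distance between the singular value law of $\sqrt{m/(4d)}\,\mathcal A^*v$ and the law of $q$. Its mean is $o(1)$ by the quarter-circle law, and it is a $1/(2d)$-Lipschitz function of a standard Gaussian matrix. It therefore exceeds a fixed $\xi$ with probability at most $\exp(-\xi^2d^2)$. By (G1) it is also 1-Lipschitz in $v$. A union bound over a net of size $(3/\xi)^m=\exp(o(d^2))$ proves the claim.

**(G3)** We follow Candès and Recht (2013). Let $\mathcal A_\star$ be the restriction of $\mathcal A$ to $T_\star$, whose dimension is $k=2rd-r^2$. Its least singular value tends to $1-\sqrt{2/\alpha}$. Put $Q=(\mathcal A_\star^*\mathcal A_\star)^{-1}U_\star V_\star^\top$. Then $|\mathcal AQ|^2$ has the law of $rm/\chi^2_{m-k+1}$, so it is asymptotic to $r\alpha/(\alpha-2)$. Given $\mathcal A_\star$, the $(d-r)\times(d-r)$ matrix $P_\star^\perp Y_0$ has independent $\mathcal N(0,|\mathcal AQ|^2/m)$ entries. Both limits follow.

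**(G4)** Consider the set $\{Z:\|Z\|_F=1,\ \beta(P_\star^\perp Z)\le c\sqrt r\}$. For $Z$ in this set and any $G$,

$$\langle G,Z\rangle\le\sqrt{\|P_{T_\star}G\|_F^2+r\|G\|^2}+c\sqrt r\,\|G\|.$$

Its Gaussian width is thus at most $(\sqrt6+2c+o(1))\sqrt{rd}$. By the escape theorem (Gordon, 1988), $\ker\mathcal A$ misses a subset of the sphere with high probability if $\sqrt m$ minus its width tends to infinity. Since $\alpha>6$, this applies for small $c$ and bounds $\|Z\|_F$ on the kernel. The nuclear norm bound follows from $\|Z\|_*\le3\sqrt r\|Z\|_F+\beta(P_\star^\perp Z)$. ∎

### B.3 Proof of (R1)–(R4)

Cai and Zhang (2015) prove that for $m\ge Ckd$, with probability $1-\exp(-cm)$, every $Z$ of rank at most $k$ satisfies

$$c\|Z\|_F\le\frac dm\|\mathcal AZ\|_1\le C\|Z\|_F.$$

Split $Z\in\ker\mathcal A$ into successive blocks $Z_0,Z_1,\dots$ of $k=\lfloor c\ell\rfloor$ singular triples. Then $\|Z_0\|_F\le C\sum_{j\ge1}\|Z_j\|_F\le C\|Z\|_*/\sqrt k$, which gives (R1).

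Properties (R2) and (R3) follow from Gaussian singular value and chi-squared tail bounds, with union bounds over the columns.

For (R4), let $D_j$ be the diagonal matrix carrying row $j$ of $A'$. Then

$$\|\mathcal A^*v\|_F^2=v^\top\Big(\sum_{j=1}^dD_jA^\top AD_j\Big)v.$$

Condition on $A$, which with high probability satisfies $\|A\|^2\le C\ell$ and $|a_i|^2\ge0.9$ for all $i$. Condition also on all entries of $A'$ being at most $C\sqrt{\log d/d}$ in modulus. These entries remain independent and symmetric. The summands are therefore independent, positive semidefinite and of norm at most $C/\log^2d$, and their expected sum is at least $0.8I$. By the matrix Chernoff bound (Tropp, 2012), the least eigenvalue falls below $1/4$ with probability at most $m\exp(-c\log^2d)$. ∎
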